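# Optimal pixels and sharp convergence rates for semi-discrete Kullback–Leibler regularization

Claude

*Autonomous unpublished manuscript*

We determine the best worst-case accuracy of Tikhonov regularization with Kullback–Leibler fitting when the data are integrals over $n$ disjoint pixels of freely chosen shape. We assume a bounded linear operator from a separable Hilbert space into $L^\infty$, bounded intensities, deterministic noise of level $\delta$, and the standard source condition. For a quadratic stabilizing functional, the optimal Bregman error over this class has order $\sqrt\delta+(\delta/\ln n)^{1/3}+1/n$. Thus the rate $\sqrt\delta$ of the continuous model requires $\exp(c/\sqrt\delta)$ pixels in the worst case. We also treat higher powers of the norm and polynomially decaying singular values. Convolution examples show that no other pixels and no other reconstruction method do better on these classes.

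## 1 Introduction

An image sensor reports finitely many numbers, and each photon contributes to at most one of them. This article determines what these two restrictions cost in terms of convergence rates.

The task is to solve an ill-posed linear equation $Ax=y$, where $y$ is an intensity on the sensor surface $T$. The data $z$ approximate the integrals of $y$ over disjoint sets $T_1,\dots,T_n\subseteq T$, with Kullback–Leibler error $S(y,z)\le\delta$. Approximate solutions are minimizers of $S(Ax,z)+\alpha\Omega(x)$. This is the semi-discrete model of Flemming [7], in which the pixels may be arbitrary measurable sets.

In the continuous model, a source condition gives the rate $\mathcal O(\sqrt\delta)$ in the Bregman distance [3, 7]. For statistical and higher-order results see [10, 13, 16]. In [7, (3.13)] the same rate is asserted for every fixed set of pixels. That assertion is false, as Example 3.3 shows. (We refer to the preprint of July 19, 2010, and make no claim about later versions.) The question remains how much of it can be saved by choosing the pixels well.

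Two kinds of earlier results bear on this question. The first treats discretization as a small perturbation of the operator, as in [14]. Without smoothness of the kernel, suitable partitions come from weak regularity [9] and from bounds on covariance loss [4, 11], but their error decays only like a power of $1/\ln n$. The second is sampling discretization [5, 6], which attains the optimal polynomial remainder from $n$ weighted point values. However, a pixel that shrinks to a point receives no light, so these results do not control the amplification of Kullback–Leibler noise. That such amplification can occur is known from Poisson compressed sensing [15] and from bounds on the Fisher information of quantized samples [1].

We construct pixels that have the optimal remainder and the optimal noise amplification at the same time. Let $A$ map a separable Hilbert space boundedly into $L^\infty$, with singular values $\sigma_j\le j^{-s}$, $s\ge\frac12$. Let $\Omega$ be a $q$-th power of the norm, $q\ge2$, and put $p=sq/(q-1)$. For bounded intensities and bounded source elements, the best worst-case Bregman error turns out to have order

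$$R(n,\delta):=\sqrt\delta+\Big(\frac{\delta}{\ln n}\Big)^{\frac p{2p+1}}+n^{-p}.\tag{1.1}$$

The pixels depend on $A$ but not on the solution. For $s=\frac12$ they can be chosen independently of $\delta$. For $s>\frac12$ this independence costs a factor of exact order $(\ln n)^{p/(2p+1)}$ at the worst noise level.

Section 2 contains the construction and the upper bounds. Section 3 gives examples with matching lower bounds, and Section 4 discusses consequences and open questions.

## 2 A general upper bound

We first fix the model, then construct the pixels, and finally derive convergence rates from a variational inequality.

### 2.1 Setting and assumptions

Let $T=(0,1)^2$ carry the Lebesgue measure $\mu$. Integrals are taken with respect to $\mu$, and over $T$ unless indicated otherwise. Fix $0\le a<b<\infty$, $s\ge\frac12$ and $q\ge2$, and set $p:=sq/(q-1)$. The letters $c,C$ denote positive constants that depend at most on $a,b,s,q$.

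**Assumption 2.1.**

(i) $X$ is a real separable Hilbert space, and $A:X\to L^\infty(T)$ is linear with $\|Ax\|_\infty\le\|x\|$.

(ii) The singular values $\sigma_1\ge\sigma_2\ge\dots$ of $A:X\to L^2(T)$ satisfy $\sigma_j\le j^{-s}$.

(iii) $\Omega(x)=\frac1q\|x-\bar x\|^q$ for some $\bar x\in X$.

Applying (i) to rational combinations of an orthonormal basis $(e_j)$ gives $\sum_j(Ae_j)^2\le1$ almost everywhere. With $\Phi(t):=\sum_j(Ae_j)(t)e_j$ we therefore have

$$(Ax)(t)=\langle x,\Phi(t)\rangle,\qquad\|\Phi(t)\|\le1,\qquad\sum_j\sigma_j^2\le1.$$

In particular, (ii) follows from (i) if $s=\frac12$.

The admissible solutions form the set

$$\mathcal M:=\{x^\dagger\in X:\ a\le Ax^\dagger\le b\text{ a.e.},\ \ \Omega'(x^\dagger)=A^*\eta\text{ for some }\eta\text{ with }\|\eta\|_\infty\le1\}.$$

By convexity, each $x^\dagger\in\mathcal M$ is an $\Omega$-minimizing solution of $Ax=Ax^\dagger$. Errors are measured by the Bregman distance, which satisfies

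$$B(x,x^\dagger):=\Omega(x)-\Omega(x^\dagger)-\langle\Omega'(x^\dagger),x-x^\dagger\rangle\ge c\|x-x^\dagger\|^q.\tag{2.1}$$

This follows by integrating the standard inequality $\langle\Omega'(x)-\Omega'(x'),x-x'\rangle\ge2^{1-q}\|x-x'\|^q$.

For $u,v>0$ let $g(u,v):=v\ln(v/u)+u-v$. Set $g(u,0):=u$ for $u\ge0$, and $g(0,v):=\infty$ for $v>0$. Then $g\ge0$.

**Definition 2.2.** An *$n$-sensor* is a family $\mathcal T=(T_i)$ of at most $n$ disjoint measurable subsets of $T$ with positive measure. For data $z=(z_i)$ with $z_i\ge0$, its fitting functional is

$$S(y,z):=\sum_i g\Big(\int_{T_i}y,\ z_i\Big)\quad\text{if }a\le y\le b\text{ a.e.},$$

and $S(y,z):=\infty$ otherwise. Its *optimal error* is

$$\operatorname{err}(\mathcal T,\delta):=\inf_{\mathcal R}\ \sup\{B(\mathcal R(z),x^\dagger):\ x^\dagger\in\mathcal M,\ S(Ax^\dagger,z)\le\delta\},$$

where $\mathcal R$ runs through all maps from data to $X$.

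What a sensor sees of a function $f$ is measured by the seminorm

$$\|f\|_{\mathcal T}^2:=\sum_i\frac1{\mu(T_i)}\Big(\int_{T_i}f\Big)^2\le\|f\|_2^2.$$

The following triangle-type inequality replaces [7, Proposition 3.11]. It uses the known relation between Kullback–Leibler fitting and the Hellinger distance (cf. [8]).

**Proposition 2.3.** *For all $y,y^0\in L^2(T)$ and all data $z$,*

$$\|y-y^0\|_{\mathcal T}^2\le4b\,\big(S(y,z)+S(y^0,z)\big).$$

*Proof.* We may assume $a\le y,y^0\le b$. For $u,u'\in[0,b\mu(T_i)]$ we have

$$g(u,v)+g(u',v)=(\sqrt u-\sqrt{u'})^2+2g(\sqrt{uu'},v)\ge\frac{(u-u')^2}{4b\mu(T_i)}.$$

Summing over the pixels gives the assertion. □

### 2.2 Construction of pixels

It is convenient to allow pixels to share light. A *family of masks* is a finite family $\phi=(\phi_i)$ of measurable functions with $\phi_i\ge0$ and $\sum_i\phi_i\le1$. Omitting masks that vanish almost everywhere, we set

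$$\|f\|_\phi^2:=\sum_i\frac{(\int\phi_if)^2}{\int\phi_i}\le\|f\|_2^2.$$

Let $\Pi$ denote averaging over the squares of a dyadic grid. As the grid is refined,

$$\|A-\Pi A\|_{X\to L^2}\le\|\Phi-\Pi\Phi\|_{L^2(T;X)}\to0.$$

**Lemma 2.4.** *For each family $\phi$ of at most $n$ masks and each $\varepsilon>0$ there is an $n$-sensor $\mathcal T$ with $\|Ax\|_\phi\le\|Ax\|_{\mathcal T}+\varepsilon\|x\|$ for all $x\in X$. Its pixels are finite unions of rectangles.*

*Proof.* Take a grid with $\|A-\Pi A\|_{X\to L^2}\le\varepsilon/2$. In each square $P$ choose disjoint rectangles of areas $\int_P\phi_i$, and let $T_i$ be the union of the $i$-th rectangles. Then $\|\Pi Ax\|_\phi=\|\Pi Ax\|_{\mathcal T}$. Both seminorms are bounded by the $L^2$-norm, so the assertion follows. □

The next lemma is the source of the factor $\ln n$ in (1.1). It allows an indefinite quadratic form, whose negative part will control the small singular values. Moving a density until much of its mass reaches a cap is an idea borrowed from partial colouring in discrepancy theory (cf. [12]).

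**Lemma 2.5.** *Let $X$ be finite-dimensional and let $\Phi$ take finitely many values. Let $Q$ be a quadratic form on $X$ that is nonpositive on a subspace of codimension at most $d$, where $d\ge1$. Suppose that $Q(\Phi(t))\ge\tau>0$ on a set $D$ of positive measure, and let $L\ge\mathrm e$. Then there is a simple function $h$, vanishing outside $D$, with*

$$\int|h|\le1,\qquad|h|\le\frac L{\mu(D)},\qquad Q\Big(\int h\Phi\Big)\ge\frac\tau{16}\min\Big\{1,\frac{\ln L}d\Big\}.$$

*Proof.* Up to a null set, split $D$ into finitely many sets $D_i$ of positive measure on which $\Phi$ is constant. Give each pair $(i,\pm)$ the probability $\mu(D_i)/(2\mu(D))$, put $v(i,\pm):=\pm\Phi|_{D_i}$, and write $\mathbb E$ for the expectation. Then $\mathbb Ev=0$ and $Q(v)\ge\tau$.

Call $\psi\ge0$ a density if $\mathbb E\psi=1$. For a density $\psi\le2L$, define

$$h:=\frac{\psi(i,+)-\psi(i,-)}{2\mu(D)}\quad\text{on }D_i.$$

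This function satisfies the first two assertions, and $\int h\Phi=\mathbb E(\psi v)$. So it suffices to find such a density with $Q(\mathbb E(\psi v))$ large.

Put $\beta:=\tau/(2d)$, and let $\psi$ maximize

$$\mathcal J(\psi):=Q(\mathbb E(\psi v))-\beta\,\mathbb E(\psi\ln\psi)$$

on the compact set of densities bounded by $L$. Then $\mathcal J(\psi)\ge\mathcal J(1)=0$. Set $F:=\{0<\psi<L\}$ and $\rho:=\mathbb E(\psi1_F)$.

If $\rho\le\frac12$, at least half of the mass lies where $\psi=L$. Hence

$$\mathbb E(\psi\ln\psi)\ge\tfrac12\ln L-\mathrm e^{-1}\ge\tfrac18\ln L,$$

and $\mathcal J(\psi)\ge0$ gives $Q(\mathbb E(\psi v))\ge\tau\ln L/(16d)$.

If $\rho>\frac12$, then $\psi':=\psi1_F/\rho$ is a density bounded by $2L$. Write $\mathbb E'f:=\mathbb E(\psi'f)$. For $f$ supported in $F$ with $\mathbb E'f=0$, the density $\psi(1+\varepsilon f)$ is admissible for small $|\varepsilon|$. The second derivative of $\mathcal J$ along this line is nonpositive at $\varepsilon=0$, that is, $2\rho^2Q(\mathbb E'(fv))\le\beta\rho\,\mathbb E'f^2$. Therefore

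$$Q(\mathbb E'(fv))\le\beta\,\mathbb E'f^2\qquad\text{whenever }\mathbb E'f=0.\tag{2.2}$$

Consider the form $f\mapsto Q(\mathbb E'(fv))$ on functions on $F$, with inner product $\mathbb E'(f_1f_2)$. Its trace, computed in the basis of normalized point masses, is $\mathbb E'Q(v)\ge\tau$. Its restriction to the orthogonal complement of the constants has at most $d$ positive eigenvalues, and by (2.2) each is at most $\beta$. Its value at $f=1$ is thus at least $\tau-d\beta$. This means $Q(\mathbb E(\psi'v))\ge\tau/2$. □

We now use this lemma within the lower barrier method of Batson, Spielman and Srivastava [2]. Trace-weighted potentials for that method appear in [5]. Here each step selects a function instead of a point, and a second potential prevents the selected functions from using more light than is available.

**Theorem 2.6** (masks)**.** *Let Assumption 2.1(i) hold, and let $1\le d\le m$ be integers with $m\ge27$. Set*

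$$\epsilon(d,m):=\sigma_{d+1}^2+\frac1m\sum_{j>d}\sigma_j^2+\exp(-m^{1/3}).$$

*There is a family $\phi$ of at most $24m$ masks such that, with an absolute constant $C$,*

$$\|Ax\|_2^2\le C\Big(1+\frac d{\ln m}\Big)\|Ax\|_\phi^2+C\epsilon(d,m)\|x\|^2\qquad\text{for all }x\in X.$$

*Proof.* Put $\ell:=m^{1/3}\ge3$, $N:=6m$ and $\theta:=\min\{1,(\ln\ell)/d\}$.

*Step 1: reduction.* Choose a grid with $\|A-\Pi A\|_{X\to L^2}\le\mathrm e^{-\ell}$, and delete all singular values of $\Pi A$ below $\mathrm e^{-\ell}$. The resulting operator differs from $A$ by at most $2\mathrm e^{-\ell}$, and its singular values do not exceed those of $A$. Passing back to $A$ adds at most $C(1+d)\mathrm e^{-2\ell}\|x\|^2\le C\mathrm e^{-\ell}\|x\|^2$ to the asserted bound. If the new operator is zero, we are done.

We may therefore assume that $X\ne\{0\}$ is finite-dimensional, that $\Phi$ takes finitely many values of norm at most one, and that

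$$\Sigma:=A^*A=\int\Phi\otimes\Phi\succeq\mathrm e^{-2\ell}I.$$

Let $M$ be the part of $\Sigma$ belonging to its $d$ largest eigenvalues, with $M=\Sigma$ if $\dim X\le d$. Then $M\preceq\Sigma\preceq M+\sigma_{d+1}^2I$. Set $\lambda:=\frac1m\sum_{j>d}\sigma_j^2+\mathrm e^{-\ell}$.

*Step 2: the induction hypothesis.* We construct vectors $\zeta_k$ and nonzero simple functions $h_k$, $1\le k\le2N$, with

$$\langle\zeta_k,x\rangle^2\le\frac{128}\theta\,\frac{(\int h_kAx)^2}{\int|h_k|}\qquad\text{for all }x.\tag{2.3}$$

They are chosen so that

$$H_k:=\lambda I+\Big(1-\frac kN\Big)M+\sum_{i\le k}\zeta_i\otimes\zeta_i,\qquad u_k:=\sum_{i\le k}|h_i|$$

satisfy

$$H_k\succ0,\qquad\operatorname{tr}(\Sigma H_k^{-1})\le2m,\tag{2.4}$$

$$\int\mathrm e^{\ell u_k/2}\le\mathrm e^{2\ell k/N},\qquad u_k\le15.\tag{2.5}$$

For $k=0$ these conditions hold, because $\operatorname{tr}(\Sigma H_0^{-1})\le d+m$. Assume that they hold for some $k<2N$.

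*Step 3: a sufficient condition for (2.4).* From (2.4) we get $M\preceq\Sigma\preceq2mH_k$. Hence $G:=H_k-M/N$ satisfies $G\succeq\frac23H_k$ and $\operatorname{tr}(\Sigma G^{-1})\le3m$. Define

$$W:=G^{-1}MG^{-1},\qquad\Delta:=\frac{\operatorname{tr}(\Sigma W)}N>0,\qquad Q(\zeta):=\frac{\langle W\zeta,\zeta\rangle}\Delta-\langle G^{-1}\zeta,\zeta\rangle.$$

The form $Q$ is nonpositive on $\ker W$, which has codimension at most $d$.

Since $(G+M/N)^{-1}\succeq G^{-1}-W/N$, we have $\operatorname{tr}(\Sigma G^{-1})\le2m+\Delta$. If $Q(\zeta)\ge1$, the Sherman–Morrison formula and $\Sigma\succeq M$ give

$$\operatorname{tr}\big(\Sigma(G+\zeta\otimes\zeta)^{-1}\big)=\operatorname{tr}(\Sigma G^{-1})-\frac{\langle G^{-1}\Sigma G^{-1}\zeta,\zeta\rangle}{1+\langle G^{-1}\zeta,\zeta\rangle}\le\operatorname{tr}(\Sigma G^{-1})-\Delta\le2m.$$

Thus (2.4) holds for $k+1$ as soon as $Q(\zeta_{k+1})\ge1$.

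*Step 4: choice of $h_{k+1}$ and $\zeta_{k+1}$.* Put

$$\chi:=\frac8NQ(\Phi),\qquad\nu:=\frac{\mathrm e^{\ell u_k/2}}{\int\mathrm e^{\ell u_k/2}}.$$

Then $\int\chi=\frac8N\big(N-\operatorname{tr}(\Sigma G^{-1})\big)\ge4$. Also $\chi\le8\mathrm e^{2\ell}$, because $\langle W\Phi,\Phi\rangle\le\operatorname{tr}W\le\mathrm e^{2\ell}\operatorname{tr}(\Sigma W)$.

Since $\int(1+\nu)=2$, the integral of $\chi$ over $\{\chi\ge1+\nu\}$ is at least $2$. On this set $\chi$ takes values in $[1,8\mathrm e^{2\ell}]$, which is covered by at most $7\ell$ intervals $[2^j,2^{j+1})$. Hence there are $\kappa\ge1$ and a set $D$ with

$$\kappa\le\chi<2\kappa\text{ on }D,\qquad\nu\le\chi\text{ on }D,\qquad\kappa\mu(D)\ge\frac1{7\ell}.$$

Let $h$ be given by Lemma 2.5 with $\tau=N\kappa/8$ and $L=\ell$, and set

$$h_{k+1}:=\frac h{N\kappa},\qquad\zeta_{k+1}:=\Big(\frac{128}{N\kappa\theta}\Big)^{1/2}\int h\Phi.$$

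Then $Q(\zeta_{k+1})\ge1$, and (2.3) follows from $\int|h_{k+1}|\le1/(N\kappa)$.

*Step 5: verification of (2.5).* By construction,

$$|h_{k+1}|\le\frac{7\ell^2}N\le\frac2\ell,\qquad\int|h_{k+1}|\,\nu\le\frac2N.$$

Using $\mathrm e^w\le1+2w$ for $w\in[0,1]$, we obtain

$$\int\mathrm e^{\ell u_{k+1}/2}\le\Big(1+\ell\int|h_{k+1}|\,\nu\Big)\int\mathrm e^{\ell u_k/2}\le\mathrm e^{2\ell(k+1)/N}.$$

On $D$ we have $\mathrm e^{\ell u_k/2}\le\nu\,\mathrm e^{4\ell}\le8\mathrm e^{6\ell}$. So $u_k\le14$ and $u_{k+1}\le15$ there. Outside $D$ we have $u_{k+1}=u_k$. This completes the induction.

*Step 6: conclusion.* By (2.5), the positive and negative parts $h_k^\pm/15$ form a family $\phi$ of at most $4N=24m$ masks. The Cauchy–Schwarz inequality gives

$$\frac{(\int h_kf)^2}{\int|h_k|}\le\frac{(\int h_k^+f)^2}{\int h_k^+}+\frac{(\int h_k^-f)^2}{\int h_k^-},$$

where a term with zero denominator is omitted. Combining this with (2.3) and $H_{2N}\succ0$ yields

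$$\langle Mx,x\rangle\le\lambda\|x\|^2+\frac{1920}\theta\|Ax\|_\phi^2.$$

The theorem follows from $\Sigma\preceq M+\sigma_{d+1}^2I$ and $1/\theta\le1+3d/\ln m$. □

By dividing the light among several families of masks, one sensor can serve several resolutions $r$.

**Corollary 2.7.** *Let Assumption 2.1 hold and let $n\ge3$. For $r\in[1,n]$ consider the inequality*

$$\|Ax\|_2^2\le C\big(\Lambda\|Ax\|_{\mathcal T}^2+r^{-2s}\|x\|^2\big)\qquad\text{for all }x\in X.\tag{2.6}$$

(i) *For each $r$ there is an $n$-sensor satisfying (2.6) with $\Lambda=1+r/\ln n$.*

(ii) *If $s=\frac12$, a single $n$-sensor does so for all $r$.*

(iii) *For every $s\ge\frac12$, a single $n$-sensor satisfies (2.6) with $\Lambda=r$ for all $r$.*

*Proof.* Let $J$ be the largest integer with $48\cdot4^J\le n$. If $J<5$, then $n$ is bounded and (2.6) follows from $\|Ax\|_2\le\|x\|$. So let $J\ge5$, in which case $J$ is comparable to $\ln n$.

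By Lemma 2.4 with $\varepsilon=n^{-s-1/2}$, it suffices to construct masks. Every $r\in[1,n]$ lies within a factor $192$ of some $4^j$ with $1\le j\le J$, so it also suffices to consider $r=4^j$.

Put $m_j:=2^{J+j}$. Then $m_j\ge\max\{27,4^j\}$, $\ln m_j\ge J\ln2$ and $24\sum_jm_j\le n$. For integers $1\le d_j\le4^j$, let $\phi^{(j)}$ be the family from Theorem 2.6 for $(d_j,m_j)$.

Given weights $w_j\ge0$ with $\sum_jw_j\le1$, the functions $w_j\phi_i^{(j)}$ form a family $\phi$ of at most $n$ masks, and $\|f\|_\phi^2=\sum_jw_j\|f\|_{\phi^{(j)}}^2$. Whenever $w_j>0$, it follows that

$$\|Ax\|_2^2\le C\,\frac{1+d_j/J}{w_j}\|Ax\|_\phi^2+C\epsilon(d_j,m_j)\|x\|^2.\tag{2.7}$$

For (i) and (iii) take $d_j=4^j$. Then $\epsilon(d_j,m_j)\le C4^{-2sj}$, where for $s=\frac12$ we use $\sum_i\sigma_i^2\le1$. Putting all weight on one index proves (i). The weights $w_j=\frac12(4^{-j}+1/J)$ make the fraction in (2.7) equal to $2\cdot4^j$, which proves (iii).

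For (ii) use only the indices with $4^j\ge J$, and take

$$d_j:=\max\big\{J,\ \#\{i:\sigma_i^2>4^{-j}\}\big\}\le4^j,\qquad w_j:=\tfrac13d_j4^{-j}.$$

Summing geometric series gives $\sum_jw_j\le\frac13\big(\frac43+\frac43\sum_i\sigma_i^2\big)<1$. Moreover, $\epsilon(d_j,m_j)\le C4^{-j}$, and the fraction in (2.7) is at most $6\cdot4^j/J$. This settles $r=4^j\ge J$. For $r<J$ use the smallest of these indices, for which $J\le4^j<4J$. □

### 2.3 Convergence rates

Let $x^\dagger\in\mathcal M$ and $S(Ax^\dagger,z)\le\delta$. The functional $S(Ax,z)+\alpha\Omega(x)$ is then proper, lower semi-continuous, coercive and strictly convex. We denote its unique minimizer by $x_\alpha^z$.

**Theorem 2.8** (convergence rates)**.** *Let Assumption 2.1 hold, and let $n\ge3$ and $\delta\in(0,1]$.*

(i) *There are an $n$-sensor and a parameter $\alpha>0$ such that*

$$B(x_\alpha^z,x^\dagger)\le C\,R(n,\delta)\qquad\text{whenever }x^\dagger\in\mathcal M\text{ and }S(Ax^\dagger,z)\le\delta.$$

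(ii) *If $s=\frac12$, the sensor can be chosen independently of $\delta$.*

(iii) *For every $s\ge\frac12$, a sensor independent of $\delta$ achieves, with suitable $\alpha=\alpha(n,\delta)$, the bound*

$$C\big(\delta^{\frac p{2p+1}}+n^{-p}\big)\le C(\ln n)^{\frac p{2p+1}}R(n,\delta).$$

*Proof.* Suppose that (2.6) holds. For $x\in X$ the source condition gives

$$\begin{aligned}B(x,x^\dagger)&\le\Omega(x)-\Omega(x^\dagger)+\|A(x-x^\dagger)\|_2\\&\le\Omega(x)-\Omega(x^\dagger)+C\sqrt\Lambda\,\|A(x-x^\dagger)\|_{\mathcal T}+Cr^{-s}\|x-x^\dagger\|.\end{aligned}$$

By Young's inequality and (2.1), the last term is at most $\frac12B(x,x^\dagger)+Cr^{-p}$. We arrive at a variational inequality with a remainder:

$$\tfrac12B(x,x^\dagger)\le\Omega(x)-\Omega(x^\dagger)+C\sqrt\Lambda\,\|A(x-x^\dagger)\|_{\mathcal T}+Cr^{-p}.$$

From here we argue as in [7, Theorem 2.14]. Put $\tau:=S(Ax_\alpha^z,z)+\delta$. Minimality gives $\Omega(x_\alpha^z)-\Omega(x^\dagger)\le(2\delta-\tau)/\alpha$. Together with Proposition 2.3 this yields

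$$\tfrac12B(x_\alpha^z,x^\dagger)\le\frac{2\delta-\tau}\alpha+C\sqrt{\Lambda\tau}+Cr^{-p}\le\frac{2\delta}\alpha+C\alpha\Lambda+Cr^{-p}.$$

For $\alpha=\sqrt{\delta/\Lambda}$ the error is therefore at most $C(\sqrt{\Lambda\delta}+r^{-p})$.

For (i) and (ii) use the corresponding parts of Corollary 2.7 with

$$r:=\min\Big\{n,\ \delta^{-\frac1{2p}},\ \Big(\frac{\ln n}\delta\Big)^{\frac1{2p+1}}\Big\}\ge1.\tag{2.8}$$

Then $\Lambda\delta=\delta+r\delta/\ln n\le2r^{-2p}$ and $\frac13R(n,\delta)\le r^{-p}\le R(n,\delta)$.

For (iii) use Corollary 2.7(iii) with $\Lambda=r=\min\{n,\delta^{-1/(2p+1)}\}$, so that $\Lambda\delta\le r^{-2p}$. □

## 3 Examples

We now give deconvolution problems for which Theorem 2.8 cannot be improved. The lower bounds hold for every reconstruction method.

### 3.1 Lacunary convolution

Let $X=L^2(T)$, with functions extended periodically. Put $c_j(t):=\cos(2\pi3^jt_1)$ for $j\ge1$, and $I_d:=\{d,\dots,2d-1\}$ for $d\ge1$. Define

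$$Ax:=K*x,\qquad K:=\kappa_0+2\sum_{j\in I}\kappa_jc_j,\qquad\kappa_j:=\varepsilon(j+1)^{-s},\qquad\bar x:=\frac{a+b}{2\kappa_0}.\tag{3.1}$$

Here $I=\{1,2,\dots\}$ if $s>\frac12$, and $I=I_d$ for some $d$ if $s=\frac12$.

In both cases $\|Ax\|_\infty\le\|K\|_2\|x\|\le C\varepsilon\|x\|$ and $\sigma_i\le\kappa_{\lfloor i/2\rfloor}\le\varepsilon2^si^{-s}$. We fix $\varepsilon\in(0,1]$, depending only on $s$, such that Assumption 2.1 holds. The operator is self-adjoint on $L^2(T)$, and $A\bar x=(a+b)/2$.

We use the classical technique of Riesz products (see [17]). By uniqueness of balanced ternary expansions, a product of two or more distinct $c_j$ contains none of the frequencies $0,\pm3^k$. For finite $I'$ and complex $v_j$ this gives

$$\int\prod_{j\in I'}(1+v_jc_j)=1,\qquad A\prod_{j\in I'}(1+v_jc_j)=\kappa_0+\sum_{j\in I'\cap I}\kappa_jv_jc_j.\tag{3.2}$$

The first lemma is an instance of the sub-Gaussian information bound in [1, Theorem 2]. We include its short proof.

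**Lemma 3.1.** *Every $n$-sensor satisfies $\sum_{j\ge1}\|c_j\|_{\mathcal T}^2\le2\ln(n+1)$.*

*Proof.* Fix a pixel $T_i$ and finitely many indices $j$, and let $v_j$ be the mean of $c_j$ over $T_i$. Jensen's inequality, the bound $\mathrm e^{v_jc_j}\le\cosh v_j+c_j\sinh v_j$, and (3.2) give

$$\mu(T_i)\,\mathrm e^{\sum v_j^2}\le\int\mathrm e^{\sum v_jc_j}\le\prod_j\cosh v_j\le\mathrm e^{\frac12\sum v_j^2}.$$

Thus $\sum_jv_j^2\le2\ln(1/\mu(T_i))$. Multiply by $\mu(T_i)$ and sum over $i$. The assertion follows because a partition into at most $n+1$ sets has entropy at most $\ln(n+1)$. □

The next proposition turns a poorly observed function into two admissible solutions with common data.

**Proposition 3.2.** *Consider (3.1) with $I_d\subseteq I$, and let $\delta\ge0$. If some nonzero $f\in\operatorname{span}\{c_j:j\in I_d\}$ satisfies*

$$\|f\|_{\mathcal T}^2\le\delta d^{2p}\|f\|_2^2,\tag{3.3}$$

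*then $\operatorname{err}(\mathcal T,\delta)\ge cd^{-p}$.*

*Proof.* After scaling, $f=\sum_{j\in I_d}\kappa_j^2v_jc_j$ with $\sum_jv_j^2=1$. Put

$$\eta:=\operatorname{Im}\prod_{j\in I_d}(1+\mathrm iv_jc_j),\qquad\xi:=A^*\eta.$$

Then $|\eta|\le\prod_j(1+v_j^2)^{1/2}<2$, and (3.2) gives $\xi=\sum_j\kappa_jv_jc_j$. Consequently

$$A\xi=f,\qquad cd^{-s}\le\|\xi\|\le d^{-s},\qquad\|f\|_2\le d^{-s}\|\xi\|.$$

Set $\gamma:=\min\{\frac12,\frac{b-a}4,\frac{\sqrt b}2\}$ and $\varrho:=\gamma\|\xi\|^{1/(q-1)}$, and define

$$x^\pm:=\bar x\pm\varrho\,\frac\xi{\|\xi\|}.$$

We have $\Omega'(x^\pm)=A^*(\pm\gamma^{q-1}\eta)$ and $|Ax^\pm-\frac{a+b}2|\le\varrho\le\frac{b-a}4$. Hence $x^\pm\in\mathcal M$ and $Ax^\pm\ge b/4$.

Choose the data $z_i:=\int_{T_i}A\bar x$. From $g(u,v)\le(u-v)^2/u$ and (3.3) we obtain

$$S(Ax^\pm,z)\le\frac4b\,\frac{\varrho^2}{\|\xi\|^2}\|f\|_{\mathcal T}^2\le\frac4b\,\varrho^2d^{2p-2s}\delta\le\frac{4\gamma^2}b\,\delta\le\delta.$$

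Here we used $p-s=s/(q-1)$. Finally, every $x\in X$ satisfies

$$B(x,x^+)+B(x,x^-)=2\Omega(x)+2\big(1-\tfrac1q\big)\varrho^q\ge\varrho^q\ge cd^{-p}.$$

So any reconstruction from $z$ has error at least $cd^{-p}$ for one of the two solutions. □

### 3.2 Sharpness of the rates

We begin with the assertion from [7] mentioned in the introduction.

**Example 3.3.** Fix any $n$-sensor and take $d=n+1$. By dimension, there is a nonzero $f\in\operatorname{span}\{c_j:j\in I_d\}$ with $\|f\|_{\mathcal T}=0$. In the preceding proof, $z$ is then the exact data vector of $x^\dagger:=x^+$, and $x^\dagger$ satisfies the source condition. But $x_\alpha^z=\bar x$ for every $\alpha$, so the error always equals $(1-\frac1q)\varrho^q>0$.

This contradicts [7, (3.13)], and the pair $A\bar x$, $Ax^+$ contradicts [7, Proposition 3.11]. The proof of that proposition uses one auxiliary function for two intensities, although its definition depends on the intensity. The general theory and the continuous model of [7] are not affected.

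**Theorem 3.4** (lower bound)**.** *Let $n\ge3$ and $\delta\in(0,1]$. There is a problem of the form (3.1) such that every $n$-sensor satisfies*

$$\operatorname{err}(\mathcal T,\delta)\ge c\,R(n,\delta).$$

*If $s>\frac12$, the same problem serves for all $n$ and $\delta$.*

*Proof.* Let $r$ be given by (2.8), put $d:=\lceil3r\rceil\le4r$, and take $I=I_d$ if $s=\frac12$. We verify (3.3) for each of the three possible values of $r$.

- If $r=n$, then $d>n$, and some nonzero $f$ in the span has $\|f\|_{\mathcal T}=0$.
- If $r=\delta^{-1/(2p)}$, then $\delta d^{2p}\ge1$, and every $f$ satisfies (3.3).
- If $r=(\ln n/\delta)^{1/(2p+1)}$, then $\delta d^{2p+1}\ge9\ln n\ge4\ln(n+1)$, because $2p+1>2$. By Lemma 3.1 and $\|c_j\|_2^2=\frac12$, some $j\in I_d$ satisfies

$$\|c_j\|_{\mathcal T}^2\le\frac{4\ln(n+1)}d\|c_j\|_2^2\le\delta d^{2p}\|c_j\|_2^2.$$

Proposition 3.2 now gives $\operatorname{err}(\mathcal T,\delta)\ge cr^{-p}\ge cR(n,\delta)$. □

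It remains to show that the logarithmic loss in Theorem 2.8(iii) is necessary.

**Theorem 3.5** (one sensor for all noise levels)**.** *Let $s>\frac12$ and consider (3.1). For all sufficiently large $n$ and every $n$-sensor there is a $\delta\in(0,1]$ with*

$$\operatorname{err}(\mathcal T,\delta)\ge c\,(\ln n)^{\frac p{2p+1}}R(n,\delta).$$

*Proof.* The interval $[n^{1/4},n^{1/2}]$ contains at least $c\ln n$ powers of two, and the corresponding sets $I_d$ are disjoint. By Lemma 3.1, one of them satisfies $\sum_{j\in I_d}\|c_j\|_{\mathcal T}^2\le C_0$, with an absolute constant $C_0$.

Hence (3.3) holds for some $f=c_j$, $j\in I_d$, and $\delta:=2C_0d^{-2p-1}$. For large $n$ we have $\delta\le1$. Proposition 3.2 gives $\operatorname{err}(\mathcal T,\delta)\ge cd^{-p}$. On the other hand, $n^{1/4}\le d\le n^{1/2}$ implies

$$R(n,\delta)\le Cd^{-p}\Big(d^{-1/2}+(\ln n)^{-\frac p{2p+1}}+d^{-p}\Big)\le Cd^{-p}(\ln n)^{-\frac p{2p+1}}.\qquad\square$$

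## 4 Conclusions and open questions

For $n\ge3$ and $0<\delta\le1$, Theorems 2.8 and 3.4 give

$$c\,R(n,\delta)\le\sup_{A,\bar x}\ \inf_{\mathcal T}\ \operatorname{err}(\mathcal T,\delta)\le C\,R(n,\delta).$$

The supremum is over the problems in Assumption 2.1, and the infimum is over $n$-sensors. Kullback–Leibler Tikhonov regularization attains this order.

In particular, the rate $\mathcal O(\sqrt\delta)$ can be guaranteed on this class if and only if $\ln n\ge c'\delta^{-1/(2p)}$ for some $c'>0$. If one could instead observe the coefficients of $y$ along the first $n$ left singular functions, with squared error at most $\delta$, the analogue of (2.6) would hold with $\Lambda=1$ and $r=n$. About $\delta^{-1/(2p)}$ coefficients would then suffice. Disjoint pixels therefore need exponentially more measurements.

These are worst-case statements, and the kernels in Section 3 are rough. If $\Phi$ is Hölder continuous, a uniform grid makes $\|A-\Pi A\|_{X\to L^2}$ polynomially small in $n$, and polynomially many pixels give the rate $\sqrt\delta$. Which quantity determines the optimal error for an individual operator is an open question.

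Our pixels are finite unions of rectangles, but we have no bound on the number of rectangles. It would be useful to know the optimal rates under a restriction on perimeter.

Finally, the construction uses the Hilbert space structure of $X$, and the noise model is deterministic. We do not know the sharp rates for entropy or total variation as stabilizing functional, or for the expected error under Poisson counts.
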